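# The Exact Tail of the Minimax Regret in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of the adversarial $K$-armed bandit problem is of order $\sqrt{KT}$, but the known upper and lower bounds differ by a large factor, both in expectation and at any fixed confidence level. How small can a learner make the probability that its regret exceeds a given value? We answer this question for oblivious adversaries. For every $u>0$, the minimax probability that the regret exceeds $u\sqrt{KT}$ converges to $\exp(-2u^2)$, provided that $K$ and $T/K$ are at least polylogarithmic in $T$. Equivalently, the optimal regret at each fixed confidence level $1-\delta$ is $(1+o(1))\sqrt{KT\ln(1/\delta)/2}$. The same algorithm has expected regret at most $(1+o(1))\sqrt{KT/2}$, which is half of the best published bound.

Our analysis involves the principle, also used by Foster, Gentile, Mohri and Zimmert to adapt to misspecification, that negative regret can pay for the importance weighting of a base algorithm. We use it to limit how much an algorithm's own decisions can depend on any single arm.

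## 1 Introduction

The adversarial multi-armed bandit (Auer et al., 2002) is the basic model of online learning with partial feedback. For its full-information counterpart, the minimax regret has long been known together with its leading constant (Cesa-Bianchi et al., 1997). For bandits, the order $\sqrt{KT}$ was identified by Audibert and Bubeck (2010), and the constant in the upper bound has since been lowered several times.

The regret of a bandit algorithm fluctuates on the same scale as its mean, so its quantiles are as fundamental as its expectation. Gerchinovitz and Lattimore (2016) showed that regret of order $\sqrt{KT\ln(1/\delta)}$ is unavoidable at confidence $1-\delta$. To our knowledge, the leading constant has not been determined for any $\delta$, not even for the median. In particular, it was not known whether arbitrary loss sequences are harder than i.i.d. losses at leading order.

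**Our results.** We determine the constant for every fixed $\delta\in(0,1)$: the minimax $(1-\delta)$-quantile of the regret is
$$(1+o(1))\sqrt{\tfrac12KT\ln(1/\delta)}.$$
The worst case is attained by i.i.d. Bernoulli losses with one good arm. The lower bound is short, and the work lies in matching it on all loss sequences. As a byproduct, we place the constant for expected regret in $[1/2,1/\sqrt2]$. We do not determine that constant.

Our algorithm repeatedly puts arms on *trial*, and keeps a trial open while the arm outperforms a reference. If the reference is fixed in advance, a last-passage argument gives the optimal trade-off between the cost of the trials and the delay in finding a good arm. However, the reference has to react to the trials, since otherwise they would need more rounds than are available. We show that each reaction earns negative regret. Few reactions are therefore needed, and together they reveal almost nothing about any one arm.

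### 1.1 Related Work

For losses in $[0,1]$, the best published bound on expected regret that we know is $\sqrt{2KT}$ (Lattimore and Szepesvári, 2019). Zimmert and Lattimore (2019) attain it efficiently up to an additive $O(K)$. The classical lower bound is $\sqrt{KT}/20$ (Auer et al., 2002).

With probability $1-\delta$, Exp3.P and Exp3-IX have regret $O(\sqrt{KT\ln(K/\delta)})$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012; Neu, 2015). For oblivious adversaries, Audibert and Bubeck (2010) obtain $O(\sqrt{KT}\ln(e/\delta))$. Adaptive adversaries can force realized regret of order $\sqrt{KT\ln K}$ with constant probability (Bacchiocchi et al., 2026), so our restriction to oblivious adversaries is necessary. Obliviousness has also recently been exploited for dynamic and switching regret (Qian and Wei, 2026; Zhang, 2026).

Part of our design resembles that of Foster et al. (2021), who build on Agarwal et al. (2017). A base algorithm that receives a fraction $\rho$ of the feedback has its regret inflated by $\rho^{-1/2}$. Their hedged master cancels this inflation with negative regret, which it produces by shifting scores whenever a trigger fires. We use the same principle with a different trigger and for a different purpose. Our scout rounds also resemble their device of thinning observations to a prescribed rate. Lee et al. (2020) previously used negative regret to obtain high-probability bounds.

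Three other ingredients are borrowed. Trials resemble the CUSUM procedure of Page (1954). The subroutine in Section 3.2 is a variant of Exp3-IX with the specialist normalization of Freund et al. (1997). The randomized trigger comes from differential privacy and its use in adaptive data analysis (Dwork and Roth, 2014; Dwork et al., 2015).

## 2 Problem Setting

An adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$ in advance, where $K\ge2$. In round $t$, the learner selects an arm $A_t$ and observes only $\ell_{t,A_t}$. The regret and its minimax tail are
$$\mathsf{Reg}=\sum_{t=1}^T\ell_{t,A_t}-\min_{a\in[K]}\sum_{t=1}^T\ell_{t,a},\qquad \mathsf{Tail}_{K,T}(x)=\inf_{\text{learner}}\ \sup_{\ell}\ \mathbb P(\mathsf{Reg}>x).$$
Throughout, $U=\sqrt{KT}$ and $L=\lceil\ln(KT)\rceil$.

**Assumption 1.** $K\ge L^{40}$ and $T\ge KL^{40}$.

The exponent is not optimized. The assumption holds, for example, when $T=\lceil K^c\rceil$ for a fixed $c>1$ and $K$ is large. It implies $L\ge28$ and $U\ge KL^{20}$.

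### 2.1 Reduction to Signs

Let $z_{t,b}\in\{-1,+1\}$ be independent *gains* with means $1-2\ell_{t,b}$. The learner can generate $z_{t,A_t}$ from its observation. If $a$ is a best arm for $\ell$, then $\mathsf{Reg}$ differs from $\frac12\sum_t(z_{t,a}-z_{t,A_t})$ by a martingale of variance at most $T$. For the upper bound we therefore condition on $z$, and treat both $z$ and $a$ as fixed.

**Additional notation.** We write $x_+=\max\{x,0\}$. The notation $O(\cdot)$ hides only absolute constants. Limits are taken as $T\to\infty$ along any sequence of pairs $(K,T)$ satisfying Assumption 1.

## 3 The Minimax Tail: An Optimal Algorithm

**Theorem 1.** *For every fixed $u>0$,*
$$\mathsf{Tail}_{K,T}\big(u\sqrt{KT}\big)\longrightarrow \exp(-2u^2).$$
*Hence, for every fixed $\delta\in(0,1)$, the least regret that can be guaranteed with probability $1-\delta$ is $(1+o(1))\sqrt{KT\ln(1/\delta)/2}$.*

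The lower bound is proved in Appendix B. The upper bound follows from a finite-time guarantee.

**Theorem 2.** *Let Assumption 1 hold, and let $0<u\le L$. On every loss sequence, Algorithm 1 with parameter $u$ satisfies*
$$\frac{\mathsf{Reg}}{\sqrt{KT}}\le\frac u2+Z+\mathsf{Err},$$
*where $Z$ and $\mathsf{Err}$ are nonnegative random variables such that*
$$\mathbb P(Z>y)\le e^{1/L}e^{-4uy}\quad\text{for all }y\ge0,\qquad \mathbb E[\mathsf{Err}]=O\Big(\frac{1+u}{L}\Big).$$

Taking $y=u/2-L^{-1/2}$ and applying Markov's inequality to $\mathsf{Err}$ gives $\mathbb P(\mathsf{Reg}>uU)\le e^{-2u^2}+o(1)$, as required.

To prove Theorem 2, we first study trials of a single arm against a fixed reference. We then describe the subroutine that supplies the reference, and finally couple the arms.

### 3.1 Trials of a Single Arm: A Last-Passage Perspective

Fix a finite deterministic walk $S_0=0,S_1,S_2,\dots$ with steps $\Delta_j=S_j-S_{j-1}\le1$. It represents an arm's performance relative to the reference. Fix also $H>1$ and intensities $0\le\lambda_j\le\lambda\le1$.

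The arm is initially *asleep*. If it is asleep before a step with $\Delta_j>0$, then with probability $\lambda_j\Delta_j$ it begins a *trial*. The trial's initial balance, called its *deposit*, is uniform on $(0,\Delta_j]$. Later steps of the walk are added to the balance until one of two things happens.

- If the balance becomes nonpositive, the arm goes back to sleep. The absolute value of the final balance is the trial's *overdraft*.
- If the balance reaches $H$, the arm is *promoted* and has no further trials.

Call step $j$ *small* if $|\Delta_j|\le1$, and *large* otherwise.

**Lemma 1.**

1. *Suppose that $S_k>H+y$ for some $y\ge0$, and that $\lambda_j=\lambda$ at every upward step $j\le k$ with $S_j>0$. Then the arm is promoted by step $k$ with probability at least $1-e^{-\lambda y}$.*
2. *The total of the deposits and of the overdrafts at small steps is bounded by a sum of independent $[0,2]$-valued variables whose total mean is at most $\frac\lambda2\sum_{j\text{ small}}\Delta_j^2$. The overdrafts at large steps have total mean at most $\frac\lambda2\sum_{j\text{ large}}\Delta_j^2$.*

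The lemma requires no regularity of the walk. The rate $\lambda$ in the first part and the factor $\lambda/2$ in the second produce the constant in Theorem 1.

### 3.2 An Importance-Weighted Subroutine

The subroutine $\mathsf{IX}(N)$ aggregates at most $N$ experts. It receives feedback only in *update rounds*, which occur with conditional probability $\rho$. Let
$$\eta=(\rho NT)^{-1/2},\qquad B_N=2\sqrt{NT/\rho}.$$

An expert may join between rounds, and does so with weight $w_i=1$. Each expert that has joined recommends a distribution over arms at the start of every round. To sample from the subroutine, draw an expert $I$ from $\pi_i=w_i/\sum_jw_j$, and then draw an arm from its recommendation. In an update round with observed gain $-1$, multiply $w_I$ by $\pi_I/(\pi_I+\eta)$, and then rescale all weights to restore their sum. In all other cases the weights are unchanged. The weights thus always sum to the number of experts that have joined.

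Let $z_t(i)$ and $g_t$ be the mean gains of expert $i$ and of the subroutine in round $t$. Let $R_i(t)$ be the sum of $z_s(i)-g_s$ over the rounds $s\le t$ after $i$ has joined. Let $w_i(t)$ be its weight after round $t$, with $w_i(t)=1$ before it joins.

**Lemma 2.** *For each expert $i$, there is a random variable $\xi_i\ge0$ with $\mathbb P(\xi_i>x)\le e^{-x}$ such that*
$$R_i(t)\le B_N\big(1+\ln w_i(t)+\xi_i\big)\qquad\text{for all }t\le T.$$

Since $w_i\le N$, this bounds the regret. It also bounds from below the weight of any expert that is not far behind.

### 3.3 Coupling the Arms: Algorithmic Framework

We run two copies of the subroutine.

- The *base* is $\mathsf{IX}(K)$, with the arms as experts. Its distribution in round $t$ is $\pi_t$, and its mean gain is $g^0_t$.
- The *anchor* is $\mathsf{IX}(n)$, with $n\ll K$. Its first expert recommends $\pi_t$, and promoted arms join it as further experts. From now on, $g_t$ denotes the anchor's mean gain.

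Trials are measured against the anchor. When too many are open, the algorithm collects a *levy* $h$ from each of them. The parameters are
$$\theta=\frac{2u}{U},\qquad \rho=L^{-4},\qquad p=\frac{L^{12}}K,\qquad \kappa=\frac p\rho,\qquad m=\Big\lfloor\frac{1-3\rho}p\Big\rfloor,\qquad n=\Big\lceil\frac K{L^8}\Big\rceil,$$
$$C=16L^3U,\qquad H=\frac Cn,\qquad h=\frac U{KL^4},\qquad J=16L^{19},\qquad \beta=\frac1{JL}.$$
Only $\theta$ affects the leading term of the regret. Under Assumption 1,
$$\theta\le p\le\rho,\qquad \kappa\le\frac1L,\qquad \min\{h,H\}>1,\qquad \frac{Jh}p=C,\qquad \frac Hp\le\frac{16U}L. \tag{1}$$

> **Algorithm 1.** All arms start asleep. Each round has three stages.
>
> **1. Play.** Exactly one of the following occurs.
>
> - *Base round* (probability $\rho$). Sample from the base and update it.
> - *Anchor round* (probability $\rho$). Sample from the anchor, observe the gain $z$, and update the anchor. Subtract $\kappa z$ from every open balance. If $z=-1$, each sleeping arm independently begins a trial with probability $\theta/\rho$, with deposit uniform on $(0,\kappa]$.
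> - *Scout round* (probability $\rho$). Play $b\sim\pi_t$. If $b$ is asleep, *launch* it with probability $\min\{1,\theta/(\rho\pi_t(b))\}$. A launched arm with $z_{t,b}=+1$ begins a trial, with deposit uniform on $(0,1]$.
> - *Trial round* (probability $p$ for each arm $b$ on trial). Play $b$ and add $z_{t,b}$ to its balance.
> - *Idle round* (the remaining probability). Sample from the anchor and change nothing.
>
> **2. Settle.** Arms with nonpositive balance go to sleep. Arms with balance at least $H$ are promoted. If at least $n$ arms have now been promoted, shut down. Otherwise, the newly promoted arms join the anchor.
>
> **3. Levy.** Let $N$ be the number of open trials. Toss a coin with heads probability $f(N)=\min\{1,e^{-\beta(m-N)}\}$. On tails, end the round. On heads, subtract $h$ from every open balance and put arms with nonpositive balance to sleep. Then shut down if this was the $J$th levy overall, and otherwise repeat this stage.
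>
> *Shutting down* closes all trials and ends the round. Afterwards only Stage 1 is run, and no new trials begin.

Since $f(N)=1$ for $N\ge m$, every round starts with at most $m-1$ open trials. The probability of an idle round is therefore at least $p$.

#### 3.3.1 Negative Regret

Define
$$R^0(t)=\sum_{s\le t}(z_{s,a}-g^0_s),\qquad R(t)=\sum_{s\le t}(z_{s,a}-g_s).$$
Let $\mathsf{Cost}_b$ be the total of arm $b$'s deposits and overdrafts. Let $N_k$ be the number of open trials when the $k$th levy is collected, and put
$$Y=H\cdot\#\{\text{promoted arms}\}+h\sum_kN_k .$$

**Lemma 3.** *There is a random variable $M$ with $\mathbb E|M|=O(U/L)$ such that*
$$\sum_{t=1}^T(z_{t,a}-z_{t,A_t})\le2\rho R^0(T)+(1-2\rho)R(T)-Y+\sum_b\mathsf{Cost}_b+M.$$

The term $-Y$ plays the role of the negative regret in Foster et al. (2021). Lemma 2 bounds $R(T)$ only by about $L\rho^{-1/2}U=L^3U$. The budget $C$ is chosen so that $Y$ cancels this amount whenever the algorithm shuts down. We can therefore afford to cap the number of levies at $J$.

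#### 3.3.2 Decoupling One Arm

Fix an arm $b$. While it is asleep, its launch probability in round $t$ is $\theta_{t,b}=\min\{\theta,\rho\pi_t(b)\}\le p$. Call a round a *$b$-round* if it is a trial round for $b$, a launch of $b$, or an idle round marked by an auxiliary coin. Choose the coin so that every round is a $b$-round with conditional probability exactly $p$. The marks exist only in the analysis.

Define a walk $S^b$, starting at zero, that takes

- a step $z_{t,b}$ in each $b$-round,
- a step $-\kappa z$ in each anchor round with observed gain $z$, and
- a step $-h$ at each levy.

Write $S^b(t)$ for its value at the end of round $t$. Until shutdown, arm $b$ follows the rules of Section 3.1 along $S^b$. The intensity is $\theta_{t,b}/p$ in $b$-rounds and $\theta/p$ in anchor rounds.

We cannot yet apply Lemma 1, because the levies depend on whether $b$ is on trial. Let $\mathbb P^b$ be the law of a modified process on states and marks with two changes. Arm $b$ is not counted in $N$, and its promotion affects neither the anchor nor the shutdown rule. The *stopped trajectory* is the record of states and marks until $b$'s balance reaches $H$, the algorithm shuts down, or round $T$ ends, whichever comes first.

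**Lemma 4.**

1. *Under $\mathbb P^b$, the walk $S^b$, the rates $\theta_{t,b}$ and the shutdown time are jointly independent of the coins that start $b$'s trials and choose their deposits.*
2. *Every nonnegative function $F$ of the stopped trajectory satisfies $\mathbb E[F]\le e^{1/L}\,\mathbb E^b[F]$.*

### 3.4 Putting Everything Together

**Proof sketch for Theorem 2.** By Lemma 4, we may apply Lemma 1 to each arm with $\lambda=\theta/p$. The small steps of $S^b$ have quadratic variation about $pT$. The total cost is therefore at most about $\theta KT/2=uU$.

If the algorithm shuts down, then $Y\ge R(T)$ with high probability. If it does not, the levies cancel their own contribution to $S^a$, and $R(T)-Y$ is at most about $S^a/p$, evaluated just before $a$ is promoted or at time $T$. By Lemma 1, this quantity has an exponential tail with rate $\theta$. Dividing by $2U$ gives the terms $u/2$ and $Z$. The full proof is in Appendix A.4. ∎

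### 3.5 Extension: Expected Regret

**Corollary 1.** *The minimax expected regret against oblivious adversaries satisfies*
$$\frac12-o(1)\le\inf_{\text{learner}}\sup_\ell\frac{\mathbb E[\mathsf{Reg}]}{\sqrt{KT}}\le\frac1{\sqrt2}+O\Big(\frac1L\Big).$$

For the upper bound, Theorem 2 gives $\mathbb E[\mathsf{Reg}]/U\le u/2+e^{1/L}/(4u)+O((1+u)/L)$, and we take $u=1/\sqrt2$. The lower bound is proved in Appendix B.

## 4 Discussion

We have determined the minimax regret of oblivious adversarial bandits at every fixed confidence level, and shown that i.i.d. losses are asymptotically the worst case. The polylogarithmic factors in Assumption 1 are very large, so the algorithm is not intended for practical use. Several questions remain.

- What is the constant for expected regret? Integrating the tail in Theorem 1 does not answer this, because the optimal algorithm depends on $u$.
- Can Assumption 1 be relaxed to $K\to\infty$ and $T/K\to\infty$? The main obstacle is that the levy coin must rarely fire by mistake over $T$ rounds.
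- Do trials give exact constants for bandits with multiple plays or with feedback graphs?

## A Proofs from Section 3

### A.1 Proofs from Section 3.1

**Proof of Lemma 1.** Draw all the randomness in advance. Independently for each upward step $j$, create a *candidate* with probability $\lambda_j\Delta_j$, and give it a *floor* $x$ uniform on $[S_{j-1},S_j)$. The floor thus has density $\lambda_j$ on this interval. A candidate becomes a trial if the arm is asleep before step $j$, and its balance is then $S-x$.

*Part 1.* For $x\in[0,y)$, let $j(x)$ be the last index $j\le k$ with $S_{j-1}\le x$. It exists because $S_0=0$. Since $S_k>x$, we have $S_i>x$ for all $j(x)\le i\le k$. The sets
$$E_j=\{x\in[0,y):j(x)=j\}\subseteq[S_{j-1},S_j)$$
partition $[0,y)$. If $E_j$ is nonempty, then step $j$ is upward and $S_j>0$, so $\lambda_j=\lambda$.

Suppose that some step $j$ has a candidate with floor $x\in E_j$. If the arm is asleep before this step, the candidate becomes a trial. If the arm is already on trial, that trial's floor is below $S_{j-1}\le x$. So after step $j$, the arm is either promoted or on trial with floor at most $x$. Such a trial cannot fail by step $k$, and $S_k-x>H$. The arm is therefore promoted by step $k$.

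The probability that there is no such candidate is $\prod_j(1-\lambda|E_j|)\le e^{-\lambda y}$.

*Part 2.* Charge every candidate its deposit and the overdraft it would incur when the walk first returns to its floor or below. We do this whether or not it becomes a trial, and we ignore promotions. These charges dominate the true ones, and they are independent across steps $j$. A deposit plus an overdraft at a small step is at most $2$.

The expected deposit at an upward step $j$ is $\lambda_j\Delta_j^2/2$. At a downward step $j$, overdrafts come from floors $x\in[S_j,S_{j-1})$. For each such $x$, only a candidate created at the most recent upcrossing of $x$ can still be present. The expected overdraft is therefore at most
$$\lambda\int_{S_j}^{S_{j-1}}(x-S_j)\,dx=\frac{\lambda\Delta_j^2}2 .$$
Summing over the steps proves both claims. ∎

### A.2 Proofs from Section 3.2

**Proof of Lemma 2.** Consider an update round after $i$ has joined, and let $\chi$ indicate that the observed gain is $-1$. The new weight $w_i'$ satisfies
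$$\frac{w_i}{w_i'}=\Big(1+\frac{\eta\chi\,\mathbb 1\{I=i\}}{\pi_i}\Big)\Big(1-\frac{\eta\chi\pi_I}{\pi_I+\eta}\Big)\le1+\frac{\eta\chi\,\mathbb 1\{I=i\}}{\pi_i}-\eta\chi+\frac{\eta^2}{\pi_I}.$$
The right-hand side has mean at most $1-\frac\eta2(z_t(i)-g_t)+N\eta^2$. Update rounds have probability $\rho$, and we have $\rho\eta/2=1/B_N$ and $\rho N\eta^2=1/T$. Hence
$$\mathbb E\Big[\frac{w_i(t-1)}{w_i(t)}\,\Big|\,\text{past}\Big]\le\exp\Big(-\frac{z_t(i)-g_t}{B_N}+\frac1T\Big).$$
It follows that $\exp(R_i(t)/B_N-t/T)/w_i(t)$ is a nonnegative supermartingale starting at $1$. Let $\xi_i$ be the logarithm of its maximum, and apply Ville's maximal inequality. ∎

### A.3 Proofs from Section 3.3

**Proof of Lemma 3.** Let $O_t$ be the set of arms on trial at the start of round $t$. The conditional mean of the learner's gain is
$$2\rho g_t^0+(1-2\rho)g_t+p\sum_{b\in O_t}(z_{t,b}-g_t).$$
Let $D_t$ be the total change in the balances of $O_t$ during Stage 1. Because $\rho\kappa=p$, the conditional mean of $D_t$ equals the last term above. Because $p|O_t|\le1$, its conditional second moment is at most $1+1/\rho$. Therefore
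$$\sum_t(z_{t,a}-z_{t,A_t})=2\rho R^0(T)+(1-2\rho)R(T)-\sum_tD_t+M,$$
where $M$ is a sum of martingale differences with $\mathbb E[M^2]=O(T/\rho)$. In particular, $\mathbb E|M|=O(L^2\sqrt T)=O(U/L)$.

Summing over all trials gives
$$\text{deposits}+\sum_tD_t-h\sum_kN_k=\text{sum of final balances}.$$
The final balance is at least $H$ for a promoted arm, and is minus the overdraft for a failed trial. It is nonnegative for a trial still open at shutdown or at time $T$. Hence $\sum_tD_t\ge Y-\sum_b\mathsf{Cost}_b$. ∎

**Proof of Lemma 4.** Before shutdown, Stage 1 changes the state through one of the following mutually exclusive events, or not at all:

- a base round or an anchor round, each with probability $\rho$;
- a trial round of an arm $c\ne b$ on trial, with probability $p$;
- a launch of a sleeping arm $c\ne b$, with probability $\theta_{t,c}$;
- a $b$-round, with probability $p$.

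In a $b$-round, $b$'s balance moves if it is on trial, and $b$ is launched with probability $\theta_{t,b}/p$ if it is asleep. In both processes, at most $m-1$ arms other than $b$ are on trial. The probabilities above thus sum to at most $3\rho+pm\le1$, and $\mathbb P^b$ is well defined.

*Part 1.* None of the listed probabilities depends on the status of $b$. Neither do the gains, since they are fixed in advance. Under $\mathbb P^b$, Stages 2 and 3 also ignore $b$ when they update anything else. So the marks, together with the whole state apart from $b$'s status and balance, evolve without reference to $b$'s coins.

*Part 2.* Along the stopped trajectory, the two processes have the same transition probabilities except at the levy coins. Let $N'$ count the open trials of arms other than $b$, so that $N\in\{N',N'+1\}$. Then
$$f(N)\le e^\beta f(N'),\qquad 1-f(N)\le1-f(N').$$
There are at most $J$ heads, so the likelihood ratio is at most $e^{\beta J}=e^{1/L}$. ∎

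### A.4 Proofs from Section 3.4

**Proof of Theorem 2.** We bound the terms in Lemma 3.

*Step 1: the cost of the trials.* Fix $b$ and work under $\mathbb P^b$. Condition on the objects in Lemma 4(1), and apply Lemma 1(2) with $\lambda=\theta/p$ to the walk up to shutdown. The large steps are the levies, and their overdrafts have mean at most $J\theta h^2/(2p)$.

The remaining cost is dominated by a sum of independent $[0,2]$-valued variables. Its conditional mean $\mu$ satisfies
$$\mu\le\frac\theta{2p}\Big(\#\{b\text{-rounds}\}+\kappa^2\,\#\{\text{anchor rounds}\}\Big),$$
and its conditional variance is at most $2\mu$. The two counts are binomial with parameters $(T,p)$ and $(T,\rho)$, so $\mathbb E^b[\mu]\le\theta T$. Consequently,
$$\mathbb E^b\Big(\mathsf{Cost}_b-\frac{\theta T}2\Big)_+\le\sqrt{2\theta T}+\frac\theta2\sqrt{\frac Tp}+\frac{\kappa\theta T}2+\frac{J\theta h^2}{2p}.$$
After multiplication by $K$, the four terms equal
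$$2\sqrt u\,U(K/T)^{1/4},\qquad uKL^{-6},\qquad \kappa uU,\qquad 16uU/L .$$
The variable $\mathsf{Cost}_b$ is a function of the stopped trajectory, and $\theta KT/2=uU$. Lemma 4(2) therefore gives
$$\mathbb E\Big(\sum_b\mathsf{Cost}_b-uU\Big)_+=O\big((1+u)U/L\big). \tag{2}$$

*Step 2: the delay in promoting $a$.* Let $\tau$ be the first round in which $a$ is promoted or the algorithm shuts down, with $\tau=T+1$ if there is none. Put $\sigma=\tau-1$. Let $\mathcal G$ be the event that $\theta_{t,a}=\theta$ in every round $t\le\sigma$ with $S^a(t-1)\ge-1$. Define
$$X=\mathbb 1_{\mathcal G}\cdot\frac{(S^a(\sigma)-H)_+}{p}.$$
This is a function of the stopped trajectory for arm $a$.

Fix $y\ge0$, work under $\mathbb P^a$, and condition as in Step 1. Let $t_y$ be the first round with $S^a(t_y)>H+py$. The event $X>y$ requires that

- $t_y$ exists and no shutdown occurs through round $t_y$;
- $\theta_{t,a}=\theta$ for all $t\le t_y$ with $S^a(t-1)\ge-1$; and
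- $a$ is not promoted by the end of round $t_y$.

The first two conditions are determined by the conditioning. An upward step that ends above zero starts above $-1$ and is the first step of its round, so these conditions imply the hypotheses of Lemma 1(1). The third then has conditional probability at most $e^{-\theta y}$. By Lemma 4(2),
$$\mathbb P(X>y)\le e^{1/L}e^{-\theta y}. \tag{3}$$

*Step 3: two likely events.* We now return to the real process. Let $\xi$ be the variable of Lemma 2 for arm $a$ in the base. Let $\xi'$ be the variable for the anchor's first expert, and $\xi''$ the variable for arm $a$ in the anchor.

Let $\mathcal E_1$ be the event that $\max\{\xi,\xi',\xi''\}\le L$ and that every levy has $pN_k\ge1-5\rho$. If $pN<1-5\rho$, then $m-N\ge\rho/p\ge L^{24}$, so $f(N)\le e^{-L^4/16}\le e^{-2L}$. At most $T+J\le2T$ levy coins are tossed. Hence $\mathbb P(\mathcal E_1^c)=O(1/(KT))$.

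We have $B_K=2L^2U$ and $B_n\le3U/L^2$. On $\mathcal E_1$, Lemma 2 gives, for all $t$,
$$R^0(t)\le6L^3U,\qquad R(t)-R^0(t)\le\frac{9U}L,\qquad R(t)\le7L^3U. \tag{4}$$
It also shows that the anchor's regret to $a$, counted from the time $a$ joins it, is at most $9U/L$.

Let $V(t)$ be $h/p$ times the number of levies through round $t$, so that $0\le V(t)\le C$. By the definition of the walk,
$$\frac{S^a(t)}p=R(t)-V(t)+M'(t), \tag{5}$$
where $M'$ is a martingale whose increments have conditional variance at most $1/p+1/\rho\le2/p$.

Let $\mathcal E_2$ be the event that $\xi\le4\ln L$ and $\max_t|M'(t)|\le U/L$. By Lemma 2 and Kolmogorov's maximal inequality, $\mathbb P(\mathcal E_2^c)\le L^{-4}+2L^{-10}$.

We claim that $\mathcal E_1\cap\mathcal E_2\subseteq\mathcal G$. Suppose that $S^a(t-1)\ge-1$. Then (5) gives $R(t-1)\ge-2U/L$, and (4) gives $R^0(t-1)\ge-11U/L\ge-B_K$. By Lemma 2, the base weight of $a$ is at least $e^{-2-\xi}\ge e^{-2}L^{-4}$. The base weights sum to $K$, so
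$$\rho\pi_t(a)\ge\frac{e^{-2}}{L^8K}\ge\frac{2L}U\ge\theta,$$
which proves the claim.

*Step 4: cancellation by negative regret.* Suppose that $\mathcal E_1\cap\mathcal E_2$ holds. If the algorithm shuts down, it has made at least $n$ promotions or $J$ levies. In either case, $Y\ge(1-5\rho)C\ge7L^3U\ge R(T)$.

If it does not shut down, then either $\sigma=T$ or $a$ joins the anchor at the end of round $\sigma+1$. Thus $R(T)\le R(\sigma)+2+9U/L$. Also,
$$Y\ge(1-5\rho)V(\sigma)\ge V(\sigma)-\frac{80U}L .$$
Combining these bounds with (5), (1) and the event $\mathcal G$ gives
$$R(T)-Y\le\frac{S^a(\sigma)}p+\frac{91U}L\le X+\frac{107U}L .$$

On $\mathcal E_1\setminus\mathcal E_2$ we use $R(T)\le7L^3U$, and on $\mathcal E_1^c$ we use $R(T)\le2T$. Altogether,
$$(R(T)-Y)_+\le X+\frac{107U}L+7L^3U\,\mathbb 1_{\mathcal E_2^c}+2T\,\mathbb 1_{\mathcal E_1^c}. \tag{6}$$
The terms after $X$ have total expectation $O(U/L)$.

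*Step 5: conclusion.* Since $Y\ge0$, we have $(1-2\rho)R(T)-Y\le(R(T)-Y)_+$. Lemma 2 also gives
$$\mathbb E\big[2\rho R^0(T)_+\big]\le2\rho B_K(L+2)=O(U/L).$$
Substitute these bounds, together with (2) and (6), into Lemma 3. Returning to losses as in Section 2.1, we obtain
$$\frac{\mathsf{Reg}}U\le\frac u2+\frac X{2U}+\mathsf{Err},$$
with $\mathsf{Err}\ge0$ and $\mathbb E[\mathsf{Err}]=O((1+u)/L)$. By (3), the variable $Z=X/(2U)$ satisfies
$$\mathbb P(Z>y)\le e^{1/L}e^{-2\theta Uy}=e^{1/L}e^{-4uy}.$$
The bounds hold for every sign sequence $z$, and so they also hold after averaging over $z$. ∎

## B Lower Bounds

We use the standard change of measure (Auer et al., 2002; Gerchinovitz and Lattimore, 2016), keeping track of constants. The argument needs only $K\to\infty$ and $T/K\to\infty$.

Fix a learner and numbers $\varepsilon_1,\dots,\varepsilon_T\ge0$ with $\max_t\varepsilon_t\to0$ and $\sum_t\varepsilon_t^2/K$ bounded. Under $P_0$, all gains are independent uniform signs. Under $P_i$, the only change is that $z_{t,i}$ has mean $\varepsilon_t$. The losses are $(1-z)/2$. Each $P_i$ is a mixture of fixed loss sequences, so a lower bound on average over $i$ holds for some fixed sequence.

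Put $k_s=-\frac12\ln(1-\varepsilon_s^2)=(1+o(1))\varepsilon_s^2/2$. For the laws of the first $t$ rounds of interaction, the chain rule gives
$$\mathrm{KL}(P_0\,\|\,P_i)=\sum_{s\le t}P_0(A_s=i)\,k_s .$$
The average of this quantity over $i$ is $\sum_{s\le t}k_s/K$.

Let $F_1,\dots,F_K$ be events determined by these rounds, and put $q=\frac1K\sum_iP_0(F_i)$ and $q'=\frac1K\sum_iP_i(F_i)$. Data processing and joint convexity of relative entropy give
$$q\ln\frac1{q'}\le\frac1K\sum_{s\le t}k_s+q\ln\frac1q+(1-q)\ln\frac1{1-q}.$$
If $q\ge1-K^{-1/2}$, it follows, uniformly in $t$ and in the learner, that
$$q'\ge\exp\Big(-\frac1{2K}\sum_{s\le t}\varepsilon_s^2-o(1)\Big). \tag{7}$$

**Proof of the lower bound in Theorem 1.** Fix $v>u$ and let $\varepsilon_t=\varepsilon=2v\sqrt{K/T}$. Let $T_i$ be the number of pulls of arm $i$, and let $F_i=\{T_i\le T/\sqrt K\}$. At most $\sqrt K$ of these events can fail at once, so (7) gives $q'\ge e^{-2v^2}-o(1)$.

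Under $P_i$, the regret to arm $i$ equals $\varepsilon(T-T_i)/2$ plus a martingale of variance at most $T$. On $F_i$, the first term is at least $v(1-K^{-1/2})U$. By Chebyshev's inequality,
$$\frac1K\sum_iP_i(\mathsf{Reg}>uU)\ge e^{-2v^2}-o(1).$$
Letting $v\downarrow u$ proves the limit in Theorem 1. The statement about quantiles follows because $u\mapsto e^{-2u^2}$ is continuous and strictly decreasing. ∎

**Proof of the lower bound in Corollary 1.** Fix $\alpha>0$, put $T'=(1+\alpha)T$, and let $\varepsilon_t=\sqrt{K/(T'-t)}$. For each $t$, apply (7) with $F_i=\{A_t\ne i\}$, for which $q=1-1/K$. This gives
$$\frac1K\sum_iP_i(A_t\ne i)\ge(1-o(1))\sqrt{\frac{T'-t}{T'}} .$$
The expected regret, averaged over $i$, is therefore at least
$$\sum_{t=1}^T\frac{\varepsilon_t}2\,(1-o(1))\sqrt{\frac{T'-t}{T'}}=\frac{(1-o(1))\sqrt{KT}}{2\sqrt{1+\alpha}} .$$
Letting $\alpha\downarrow0$ completes the proof. ∎
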